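# EFFICIENCY AND ALTERNATIVE THEOREMS FOR RATIONAL DATA ON SPECTRAHEDRAL CONES

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines how far polyhedrality can be relaxed, when the data are rational, in the alternative theorem of Sach, Lee and Kim and in their characterisation of efficient Kuhn-Tucker points (with smooth equality constraints). Consider the strictly feasible homogeneous linear matrix inequalities of prime size $d$ in $n\ge3$ variables. We show that the rational ones whose cones satisfy these results for all rational data are dense if $n\le d$, and nowhere dense if $n>d$. The dense family consists of nonpolyhedral cones and is obtained from a congruence condition.

## 1. Introduction

When several objectives compete, one looks for feasible points at which no objective can be improved without harming another. Such points are called efficient. We consider them for the following problem (VOP):

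$$\text{Minimise } f(x):=(f_1(x),\dots,f_m(x)) \text{ subject to}$$
$$g_j(x)\le0\quad(j=1,\dots,k),\qquad h_s(x)=0\quad(s=1,\dots,l),\tag{1.1}$$
$$x\in S,\tag{1.2}$$

where the functions are locally Lipschitz and $S\subset\mathbb R^n$ is closed.

Martin [6] characterised the smooth scalar programs whose Kuhn-Tucker points are minimisers. Sach, Lee and Kim [13] extended his theorem to (VOP) by means of a nonhomogeneous alternative theorem of Tucker type. Their results assume that certain sums of cones are closed, which is automatic for linear data when the cone coming from (1.2) is polyhedral. For real data this is best possible: by a theorem of Mirkil [7], the alternative theorem fails on every nonpolyhedral cone (see Remark 3.1).

Much has since been learnt about such closedness assumptions. Borwein and Moors [2] proved that a generic linear image of a fixed closed convex cone is closed, and Dinh and Pham [3] treated closed convex sets. Liu and Pataki [5] characterised closedness exactly, and Pouchol, Trélat and Zhang [11] gave a form of the Farkas lemma which does not assume it. Semidefinite programs are generically nondegenerate [1], and the exceptional data were described by Pataki [10] and by Jiang and Sturmfels [4].

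These results do not say whether the exceptional data include rational ones, which are the data one usually writes down. Sometimes they do not: the cone $\{(x,y,z):x^2+y^2\le3z^2,\ z\ge0\}$ has no rational boundary ray and no rational tangent plane. In higher dimensions one must control rational subspaces of every dimension. Such a subspace can touch a rationally defined cone at irrational points only, as follows from the examples of Scheiderer [14].

The aim of this paper is to determine when all rational exceptions can be removed at once by a small rational perturbation of the cone. We study the cones defined by strictly feasible homogeneous linear matrix inequalities of size $d\ge2$ in $n\ge3$ variables, and we prove two facts.

- If $d$ has a prime factor $q\ge n$, then every such inequality is a limit of rational ones of the same size whose cones are not polyhedral and yet satisfy the alternative theorem for **all** rational data. On these cones the Slater condition holds for every rational system of linear constraints having a nonzero solution in the cone.
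- If $n>d$, then for every rational inequality outside a nowhere dense set the alternative theorem fails for two rational objectives.

Thus for prime $d$ the threshold is exactly $n=d$. These facts are proved in Section 3 and applied to (VOP) in Section 4.

The construction borrows three ideas. Separating variables by their $p$-adic orders is the classical way of producing forms without rational zeros (see Mordell [9]). Extending the $p$-adic absolute value in order to solve a real geometric problem goes back to Monsky [8]. Finally, we use the uncertainty principle of Tao [15], which rests on Chebotarëv's theorem on roots of unity. The counterexamples use the standard obstruction described in [10], and our task there is to make it rational.

To conclude this introduction we note that for composite $d$ we leave open the values of $n$ which exceed the largest prime factor of $d$ but do not exceed $d$.

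## 2. Preliminaries

For vectors $y$ and $z$ we write

$$y\leqq z\iff y_i\le z_i\text{ for all }i;\qquad y<z\iff y_i<z_i\text{ for all }i;$$
$$y\lneqq z\iff y\leqq z\text{ and }y\ne z.$$

The convex cone and the subspace generated by a set $M$ are $\operatorname{cone}M$ and $\operatorname{sp}M$. The polar of a cone $K$ is $K^-=\{\nu:\langle\nu,x\rangle\le0\ \forall x\in K\}$. The symbols $f^0(x_0;\cdot)$, $\partial f(x_0)$, $T_S(x_0)$ and $N_S(x_0)=T_S(x_0)^-$ denote Clarke's directional derivative, subdifferential, tangent cone and normal cone.

A subspace is *rational* if it is spanned by rational vectors. A polyhedron is *rational* if it is defined by finitely many linear inequalities with rational coefficients. The faces and the linear span of a rational polyhedron are rational, and so is a cone generated by finitely many rational vectors. The complex span of a subspace $W$ is $W_{\mathbb C}$.

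We number the coordinates of $\mathbb R^n$ from $0$ to $n-1$. A *pencil* of size $d$ is a tuple $A=(A_0,\dots,A_{n-1})$ of real symmetric $d\times d$ matrices. We put

$$A(x)=\sum_{t=0}^{n-1}x_tA_t,\qquad K(A)=\{x\in\mathbb R^n:A(x)\succeq0\},$$

where $\succeq0$ and $\succ0$ mean positive semidefinite and positive definite. Let $\mathcal P(n,d)$ be the open set of pencils for which $A(x)\succ0$ for some $x$.

**DEFINITION 2.1.** A rational pencil $A$ is *$\mathbb Q$-nondegenerate* if there is no rational subspace $W\subset\mathbb R^n$ for which the system

$$A(x)Y=0,\qquad\operatorname{tr}(A(y)Y)=0\quad\forall y\in W\tag{2.1}$$

has a solution consisting of a nonzero $x\in W_{\mathbb C}$ and a nonzero complex symmetric matrix $Y$.

For a single $W$ this is a complex form of the usual nondegeneracy condition (compare [1, 4]). We will need the following known facts.

**LEMMA 2.1 ([15]).** *Let $q$ be prime, let $\varphi:\mathbb Z/q\mathbb Z\to\mathbb C$ be nonzero and let $\hat\varphi(r)=\sum_\alpha\varphi_\alpha\omega^{\alpha r}$, where $\omega$ is a primitive $q$-th root of unity. Then $|\operatorname{supp}\varphi|+|\operatorname{supp}\hat\varphi|\ge q+1$.*

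**LEMMA 2.2.** *Consider finitely many polynomial equations with integer coefficients in three groups of variables $(\Gamma,x,y)$, each homogeneous in $x$ and homogeneous in $y$. Call a solution nontrivial if $x\ne0$ and $y\ne0$.*

1. *The complex $\Gamma$ admitting a nontrivial complex solution form an algebraic set.*
2. *If an integer point $\Gamma$ is outside this set then, for all but finitely many primes $p$, it admits no nontrivial solution over any field of characteristic $p$.*

PROOF. Part 1 is the main theorem of elimination theory. In part 2 each product $x_iy_j$ vanishes at all complex solutions. By the Nullstellensatz, some power of it belongs to the ideal generated by the equations over $\mathbb Q$. It suffices to exclude the primes dividing the denominators in these finitely many identities. ∎

Recall also that the $p$-adic absolute value of $\mathbb Q$ extends to a non-Archimedean absolute value $|\cdot|_p$ on $\mathbb C$. The set $O=\{z:|z|_p\le1\}$ is a ring, and its quotient by $\{z:|z|_p<1\}$ is a field $\mathbb F$ of characteristic $p$. We call the map $O\to\mathbb F$ *reduction*.

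## 3. An alternative theorem

Let $K\subset\mathbb R^n$ be a closed convex cone. Let $u_i$ $(i\in I=\{1,\dots,m\})$, $v_j$ $(j\in J=\{1,\dots,k\})$ and $w_s$ $(s\in L=\{1,\dots,l\})$ be vectors, and let $b_i,c_j,a_s$ be numbers. The sets $J$ and $L$ may be empty. Write $\langle u,x\rangle$ for the vector with components $\langle u_i,x\rangle$, and likewise for $v$ and $w$. Consider the following statements:

**(I)** The system $\langle u,x\rangle\lneqq b$, $\langle v,x\rangle\leqq c$, $\langle w,x\rangle=a$, $x\in K$ has a solution.

**(II)** There are $\lambda\geqq0$, $\mu\geqq0$ and $\delta\in\mathbb R^l$ such that
$$0\in\sum_i\lambda_iu_i+\sum_j\mu_jv_j+\sum_s\delta_sw_s+K^-,$$
and the number $\theta=\langle\lambda,b\rangle+\langle\mu,c\rangle+\langle\delta,a\rangle$ satisfies either $\theta<0$, or $\theta=0$ and $\lambda>0$.

By [13, Theorem 3.1], exactly one of (I) and (II) holds under the following assumption.

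**(H)** For each $i\in I$ the set
$$\operatorname{cone}\{(u_{i'},-b_{i'})\ (i'\ne i),\ (v_j,-c_j)\ (j\in J)\}+\operatorname{sp}\{(w_s,-a_s)\ (s\in L)\}+[K^-\times\{0\}]$$
is closed.

**DEFINITION 3.1.** The cone $K$ has the *rational alternative property* if exactly one of (I) and (II) holds for all $m,k,l$ and all rational $u_i,v_j,w_s,b_i,c_j,a_s$.

We first construct a model pencil. Let $q\ge n$ be a prime dividing $d$. Number rows and columns from $0$ to $d-1$, and let $\bar\alpha\in\{0,\dots,q-1\}$ be the remainder of $\alpha$ modulo $q$. For a symmetric $d\times d$ matrix $\Gamma=(\gamma_{\alpha\beta})$ and $t=0,\dots,n-1$ define

$$B_t(\Gamma)_{\alpha\beta}=\begin{cases}\gamma_{\alpha\beta}&\text{if }\alpha+\beta\equiv t\pmod q,\\0&\text{otherwise,}\end{cases}\qquad B(\Gamma,x)=\sum_tx_tB_t(\Gamma).$$

We regard $x$ as a function on $\mathbb Z/q\mathbb Z$ by putting $x_t=0$ for $n\le t<q$. Then $B(\Gamma,x)_{\alpha\beta}=\gamma_{\alpha\beta}x_{\alpha+\beta}$.

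**LEMMA 3.1.** *There is an integer symmetric matrix $\Gamma$ such that the system*
$$B(\Gamma,x)Y=0,\qquad x_t\operatorname{tr}(B_t(\Gamma)Y)=0\quad(t=0,\dots,n-1)\tag{3.1}$$
*has no complex solution with $x\ne0$ and $Y=Y^T\ne0$.*

PROOF. By Lemma 2.2 the matrices $\Gamma$ admitting such a solution form an algebraic set. A proper algebraic set cannot contain all integer points. So it suffices to find one complex symmetric $\Gamma$ outside it, and we show that almost every $\Gamma$ will do.

*Step 1.* We claim that for almost every $\Gamma$ the following holds:

(∗) If $x\ne0$, $\xi\ne0$ and $B(\Gamma,x)\xi=0$, then the function $\alpha\mapsto\xi_\alpha$ vanishes identically on fewer than $|\operatorname{supp}x|$ residue classes modulo $q$.

Fix a nonempty $\Lambda\subset\{0,\dots,n-1\}$ and a set $\Lambda'$ of $|\Lambda|$ residue classes. Consider the matrices $\Gamma$ for which $B(\Gamma,x)\xi=0$ for some $x\ne0$ supported in $\Lambda$ and some $\xi\ne0$ vanishing on the classes in $\Lambda'$. By Lemma 2.2 they form an algebraic set. There are finitely many pairs $(\Lambda,\Lambda')$, so we need only show that this set is proper.

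Let $\Gamma$ be block diagonal, with $d/q$ blocks of size $q$ whose entries all equal $1$. Suppose that $x$ and $\xi$ as above exist, and let $\varphi\in\mathbb C^q$ be a nonzero block of $\xi$. Then
$$\sum_{\beta\in\mathbb Z/q\mathbb Z}x_{\alpha+\beta}\varphi_\beta=0\quad\text{for all }\alpha,$$
and hence $\hat x(r)\hat\varphi(-r)=0$ for all $r$. It follows that $|\operatorname{supp}\hat x|+|\operatorname{supp}\hat\varphi|\le q$. On the other hand, $|\operatorname{supp}x|\le|\Lambda|$ and $|\operatorname{supp}\varphi|\le q-|\Lambda|$, so Lemma 2.1 gives
$$|\operatorname{supp}\hat x|+|\operatorname{supp}\hat\varphi|\ge(q+1-|\Lambda|)+(|\Lambda|+1)=q+2.$$
This contradiction proves the claim.

*Step 2.* We claim that for almost every $\Gamma$, each solution of (3.1) with $x\ne0$ and $Y$ symmetric satisfies
$$x_{\alpha+\beta}Y_{\alpha\beta}=0\quad\text{for all }\alpha,\beta.\tag{3.2}$$

Fix $\Lambda$. The triples $(\Gamma,x,Y)$ which satisfy (3.1) and have $\operatorname{supp}x=\Lambda$ form a real semialgebraic set, and hence a finite union of smooth manifolds. By Sard's theorem, almost every $\Gamma$ is a regular value of the projection $(\Gamma,x,Y)\mapsto\Gamma$ on each of them.

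Take such a $\Gamma$, a solution $(x,Y)$ with $\operatorname{supp}x=\Lambda$, and any complex symmetric matrix $\dot\Gamma$. There is a smooth curve of solutions through $(\Gamma,x,Y)$ with velocity $(\dot\Gamma,\dot x,\dot Y)$, where $\operatorname{supp}\dot x\subset\Lambda$. Put $M=B(\Gamma,x)$. Differentiating $MY=0$ gives
$$\dot MY+M\dot Y=0,\qquad\dot M=B(\dot\Gamma,x)+B(\Gamma,\dot x).$$
Since $YM=(MY)^T=0$, we obtain $Y\dot MY=0$. Thus $(\dot MY)^2=0$, and so $\operatorname{tr}(\dot MY)=0$. By (3.1) we also have $\operatorname{tr}(B(\Gamma,\dot x)Y)=0$. Therefore
$$0=\operatorname{tr}(B(\dot\Gamma,x)Y)=\sum_{\alpha,\beta}\dot\gamma_{\alpha\beta}\,x_{\alpha+\beta}Y_{\alpha\beta}.$$
As $\dot\Gamma$ is an arbitrary symmetric matrix, (3.2) follows.

*Step 3.* Let $\Gamma$ have both properties, and suppose that (3.1) has a solution with $x\ne0$ and $Y=Y^T\ne0$. Let $\xi$ be a nonzero column of $Y$, with index $\beta$. Then $B(\Gamma,x)\xi=0$. By (3.2), $\xi$ vanishes on the residue classes $t-\beta$ with $t\in\operatorname{supp}x$. This contradicts (∗). ∎

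Lemma 3.1 says that the model pencil is nondegenerate on the finitely many coordinate subspaces. The next lemma passes from these to all rational subspaces.

**LEMMA 3.2.** *Assume that $d$ has a prime factor $q\ge n$. Then there are a prime $p$ and an integer pencil $A^*$ such that every integer pencil $A\equiv A^*\pmod{p^2}$ is $\mathbb Q$-nondegenerate.*

PROOF. Take $\Gamma$ from Lemma 3.1. By Lemma 2.2 there is a prime $p$ such that (3.1) has no solution with $x\ne0$ and $Y=Y^T\ne0$ over any field of characteristic $p$. Define
$$(A_t^*)_{\alpha\beta}=\begin{cases}p\gamma_{\alpha\beta}&\text{if }\bar\alpha+\bar\beta=t,\\\gamma_{\alpha\beta}&\text{if }\bar\alpha+\bar\beta=t+q,\\0&\text{otherwise.}\end{cases}$$
Let $A_t=A_t^*+p^2E_t$, where the $E_t$ are integer symmetric matrices. Put
$$\rho=p^{1/q},\qquad D=\operatorname{diag}(\rho^{\bar\alpha})_{\alpha=0}^{d-1},\qquad T=\operatorname{diag}(\rho^t)_{t=0}^{n-1},\qquad\tilde A_t=\rho^{-q-t}DA_tD.$$
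Then
$$DA(y)D=\rho^q\tilde A(Ty)\quad\text{for all }y\in\mathbb C^n,\tag{3.3}$$
and
$$(\tilde A_t)_{\alpha\beta}=B_t(\Gamma)_{\alpha\beta}+\rho^{\,q-t+\bar\alpha+\bar\beta}(E_t)_{\alpha\beta}.$$
The last exponent is positive and $|\rho|_p=p^{-1/q}<1$. Hence $\tilde A_t$ has entries in $O$ and has the same reduction as $B_t(\Gamma)$.

Let $W\ne\{0\}$ be a rational subspace. For a nonzero rational vector $y$, the nonzero numbers among
$$|\rho^ty_t|_p=p^{-t/q}|y_t|_p\qquad(t=0,\dots,n-1)$$
are distinct, because $n\le q$ and each nonzero $|y_t|_p$ is an integer power of $p$. Call the index of the largest one the *leading index* of $y$. Let $\Lambda$ be the set of leading indices of nonzero rational vectors in $W$.

For each $t\in\Lambda$ choose a rational $y^t\in W$ with leading index $t$ and with $t$-th coordinate $1$. The vector $z^t=\rho^{-t}Ty^t$ lies in $O^n$ and reduces to the $t$-th unit vector. In particular, the vectors $y^t$ are linearly independent. The coordinate projection $W\cap\mathbb Q^n\to\mathbb Q^\Lambda$ is injective, since the leading coordinate of a nonzero vector is nonzero. Thus $|\Lambda|\ge\dim W$, and the $y^t$ form a basis of $W$.

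Suppose now that $x\in W_{\mathbb C}\setminus\{0\}$ and $Y=Y^T\ne0$ solve (2.1). Write
$$Tx=\sum_{t\in\Lambda}\sigma_tz^t,\qquad Z=D^{-1}YD^{-1}.$$
After rescaling $x$ and $Y$ we may assume that $\max_t|\sigma_t|_p=\max_{\alpha,\beta}|Z_{\alpha\beta}|_p=1$. From (2.1) and (3.3),
$$\tilde A(Tx)Z=0,\qquad\operatorname{tr}(\tilde A(z^t)Z)=0\quad(t\in\Lambda).$$
Let $x'$ and $Z'$ be the reductions of $Tx$ and $Z$. Both are nonzero, $Z'$ is symmetric and $\operatorname{supp}x'\subset\Lambda$. Reducing the last equations gives
$$B(\Gamma,x')Z'=0,\qquad\operatorname{tr}(B_t(\Gamma)Z')=0\quad(t\in\Lambda).$$
So $(x',Z')$ solves (3.1) over $\mathbb F$, contrary to the choice of $p$. ∎

**LEMMA 3.3.** *Let $A\in\mathcal P(n,d)$ be $\mathbb Q$-nondegenerate and let $K=K(A)$. Then*

1. *$K$ is pointed, and every rational polyhedron meeting $K\setminus\{0\}$ contains a point $y$ with $A(y)\succ0$.*
2. *For every $r\ge0$ and every rational polyhedral cone $P\subset\mathbb R^n\times\mathbb R^r$, the sets $[K\times\{0\}]+P$ and $[K^-\times\{0\}]+P$ are closed.*
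3. *If $n\ge3$ and $d\ge2$, then $K$ is not polyhedral.*

PROOF. (1) The subspace $K\cap(-K)=\{x:A(x)=0\}$ is rational. If it were nonzero, it would give a solution of (2.1) with $Y$ the identity matrix. So $K$ is pointed.

Let $W$ be a rational subspace containing a nonzero $x\in K$, and suppose that $A(W)$ contains no positive definite matrix. By separation there is a nonzero $Y\succeq0$ with $\operatorname{tr}(A(y)Y)=0$ for all $y\in W$. Since $A(x)$ and $Y$ are positive semidefinite, $A(x)Y=0$. This contradicts Definition 2.1, so the assertion holds for subspaces.

Now let $x\in K\setminus\{0\}$ belong to a rational polyhedron, and let $F$ be the face containing $x$ in its relative interior. The rational subspace $\operatorname{sp}F$ contains $y$ with $A(y)\succ0$. If the affine hull of $F$ equals $\operatorname{sp}F$, then $x+\varepsilon y\in F$ for small $\varepsilon>0$. Otherwise this hull is $\{z\in\operatorname{sp}F:\ell(z)=1\}$ for a linear function $\ell$, and $(x+\varepsilon y)/(1+\varepsilon\ell(y))\in F$ for small $\varepsilon>0$. In both cases $A$ is positive definite at the point obtained.

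(2) Let $C$ be $K$ or $K^-$. Both cones have nonempty interior. We first check that a rational subspace $W$ meeting $C\setminus\{0\}$ meets $\operatorname{int}C$. For $K$ this follows from (1). Suppose that $W$ contains a nonzero $\nu\in K^-$ and misses $\operatorname{int}K^-$. Separation gives a nonzero point of $W^\perp\cap K$. By (1), $W^\perp$ contains some $y\in\operatorname{int}K$. Then $\langle\nu,y\rangle<0$, which is impossible.

The argument with faces used in (1) now shows that a rational polyhedral cone meeting $C\setminus\{0\}$ meets $\operatorname{int}C$. We apply this to $P_0=\{z:(-z,0)\in P\}$.

If $P_0\cap C=\{0\}$, then $[C\times\{0\}]\cap(-P)=\{0\}$, and the sum is closed by [12, Corollary 9.1.3]. Otherwise $P_0$ contains some $z\in\operatorname{int}C$. Then $C+\operatorname{cone}\{-z\}=\mathbb R^n$, so that
$$[C\times\{0\}]+P=[\mathbb R^n\times\{0\}]+P.$$
This cone is polyhedral and hence closed.

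(3) Choose a rational subspace $W$ of dimension three containing a point where $A$ is positive definite. Let $\Delta$ be the restriction of $\det A(\cdot)$ to $W_{\mathbb C}$. It is a nonzero form of degree $d$. Let $x\ne0$ be a zero of $\Delta$.

If $\dim\ker A(x)\ge2$, the symmetric matrices $Y$ with $A(x)Y=0$ form a space of dimension at least three. The trace equations in (2.1) impose at most two conditions on this space, since $y=x$ imposes none. So (2.1) has a solution with $Y\ne0$, a contradiction.

Hence $A(x)$ has rank $d-1$, and its adjugate $Y$ is nonzero, symmetric and satisfies $A(x)Y=0$. The derivative of $\Delta$ at $x$ is $y\mapsto\operatorname{tr}(A(y)Y)$, which is nonzero by Definition 2.1.

If $K$ were polyhedral, the pointed cone $K\cap W$ would have a two-dimensional face, on which $\Delta$ vanishes. Then $\Delta=\ell\Delta_1$ with $\ell$ linear and $\deg\Delta_1\ge1$. The two factors have a common zero $x\ne0$ in $W_{\mathbb C}$, and the derivative of $\Delta$ vanishes there. This is a contradiction. ∎

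We turn to the case $n>d$. Let $\mathcal U(n,d)$ be the set of $A\in\mathcal P(n,d)$ for which there are $\bar x\in\mathbb R^n$ and $\xi\in\mathbb R^d\setminus\{0\}$ such that
$$A(\bar x)\succeq0,\qquad\ker A(\bar x)=\mathbb R\xi,\qquad\{A(y)\xi:y\in\mathbb R^n\}=\mathbb R^d.\tag{3.4}$$

**LEMMA 3.4.** *Let $n>d\ge2$. Then $\mathcal U(n,d)$ is open and dense in $\mathcal P(n,d)$. For each rational $A\in\mathcal U(n,d)$ there are rational vectors $u_1,u_2$ such that*

1. *no $y\in K(A)$ satisfies $\langle u,y\rangle\lneqq0$;*
2. *$0\notin\lambda_1u_1+\lambda_2u_2+K(A)^-$ whenever $\lambda_2\ne0$;*
3. *$\langle u,\bar x\rangle=0$ for some nonzero $\bar x\in K(A)$.*

PROOF. Let $A\in\mathcal P(n,d)$. The least eigenvalue of $A(x)$ takes both signs on the unit sphere, so it vanishes at some $\bar x\ne0$. Choose a unit vector $\xi\in\ker A(\bar x)$ and a basis $\bar x,y^1,\dots,y^{n-1}$ of $\mathbb R^n$.

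We perturb the pencil through its values on this basis. Add to $A(\bar x)$ a small positive multiple of the orthogonal projection onto $\xi^\perp$. Then change $A(y^1),\dots,A(y^d)$ slightly so that their products with $\xi$ form a basis of $\mathbb R^d$. This is possible because $n-1\ge d$ and $M\mapsto M\xi$ maps the symmetric matrices onto $\mathbb R^d$. The new pencil satisfies (3.4), which proves density.

Now let $(A,\bar x,\xi)$ satisfy (3.4), and let $(A',x',\xi')$ be close to it. The map $R:y\mapsto A'(y)\xi'$ is onto, and
$$x''=x'-R^T(RR^T)^{-1}Rx'$$
is close to $\bar x$. We have $A'(x'')\xi'=0$, and by continuity the other $d-1$ eigenvalues of $A'(x'')$ are positive. So $(A',x'',\xi')$ satisfies (3.4), which proves openness. Taking $A'=A$ shows also that $\xi$ can be chosen rational.

Let $A$ and $\xi$ be rational. Choose a rational $\zeta\notin\mathbb R\xi$ and define
$$\langle u_1,y\rangle=\xi^TA(y)\xi,\qquad\langle u_2,y\rangle=\zeta^TA(y)\xi.$$
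By (3.4) the vectors $u_1,u_2$ are linearly independent. Also $\bar x\ne0$ since $d\ge2$, so (3) holds.

If $y\in K(A)$ and $\langle u_1,y\rangle\le0$, then $A(y)\xi=0$ and hence $\langle u,y\rangle=0$. This proves (1).

If $\lambda_2\ne0$, there is $y$ with $\langle u_1,y\rangle=1$ and $\langle\lambda_1u_1+\lambda_2u_2,y\rangle=-1$. The matrix $A(y)$ is positive on $\ker A(\bar x)$, so $A(\bar x+\varepsilon y)\succ0$ for small $\varepsilon>0$. At this point of $K(A)$ the function $\langle\lambda_1u_1+\lambda_2u_2,\cdot\rangle$ equals $-\varepsilon$. This proves (2). ∎

**THEOREM 3.1.** *Let $n\ge3$ and $d\ge2$.*

1. *If $d$ has a prime factor $q\ge n$, then the $\mathbb Q$-nondegenerate rational pencils in $\mathcal P(n,d)$ are dense in $\mathcal P(n,d)$. For each of them $K(A)$ is not polyhedral and has the rational alternative property.*
2. *If $n>d$, then for no rational pencil $A$ in the open dense set $\mathcal U(n,d)$ does $K(A)$ have this property. Both (I) and (II) fail for some rational data with $m=2$, $k=l=0$ and $b=0$.*

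PROOF. (1) Let $A\in\mathcal P(n,d)$. For each positive integer $N$, choose an integer pencil $A^{(N)}\equiv A^*\pmod{p^2}$ whose entries differ from those of $NA$ by at most $p^2$. By Lemma 3.2 the rational pencils $A^{(N)}/N$ are $\mathbb Q$-nondegenerate. They converge to $A$, and so lie in $\mathcal P(n,d)$ for large $N$. By Lemma 3.3, the cone of any $\mathbb Q$-nondegenerate pencil in $\mathcal P(n,d)$ is not polyhedral and satisfies (H) for all rational data.

(2) Use the vectors of Lemma 3.4. Its first assertion excludes (I). Since $b=0$ forces $\theta=0$, statement (II) requires $\lambda>0$, which is excluded by its second assertion. ∎

**COROLLARY 3.1.** *Let $d$ be prime and $n\ge3$. The rational pencils in $\mathcal P(n,d)$ whose cones have the rational alternative property are dense if $n\le d$, and nowhere dense if $n>d$.*

PROOF. Take $q=d$ in Theorem 3.1. ∎

**REMARK 3.1.** The restriction to rational data is essential. By [7], a nonpolyhedral closed convex cone $K$ has a nonclosed image under some linear map $\langle w,\cdot\rangle:\mathbb R^n\to\mathbb R^2$. Take $a$ in the closure of this image but outside it, and put $m=1$, $u_1=0$, $b_1=1$, $k=0$. Then (I) fails. The inclusion in (II) implies $\langle\delta,a\rangle\ge0$, so $\theta\ge\lambda_1$ and (II) fails too.

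**REMARK 3.2.** Appending diagonal entries equal to $\operatorname{tr}A(x)$ does not change $K(A)$. So every pencil in $\mathcal P(n,d)$ with $n\ge3$ can be enlarged to a prime size at least $n$, after which part 1 of Theorem 3.1 applies. The hypothesis of that part thus restricts the size of the description and not the shape of the cone being approximated.

## 4. Efficient solutions of problems with rational data

In this section we show that the same threshold governs the characterisation of efficient Kuhn-Tucker points given in [13].

Let $S_1$ be the set defined by (1.1) and (1.2), let $x_0\in S_1$ and let $J_0=\{j:g_j(x_0)=0\}$. The point $x_0$ is *efficient* if no $x\in S_1$ satisfies $f(x)\lneqq f(x_0)$. It is a *Kuhn-Tucker point* if
$$0\in\sum_{i\in I}\lambda_i\partial f_i(x_0)+\sum_{j\in J_0}\mu_j\partial g_j(x_0)+\sum_{s\in L}\delta_s\partial h_s(x_0)+N_S(x_0)$$
for some $\lambda>0$, $\mu\geqq0$ and $\delta\in\mathbb R^l$.

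**DEFINITION 4.1 ([13]).** Problem (VOP) is *KT-pseudoinvex-infine* at $x_0$ if $x_0$ is efficient or some $\eta\in T_S(x_0)$ satisfies
$$f^0(x_0;\eta)\lneqq0,\qquad g_{J_0}^0(x_0;\eta)\leqq0,\qquad h^0(x_0;\eta)=0.$$
It is *GKT-pseudoinvex-infine* at $x_0$ if $x_0$ is efficient or, for all $u_i\in\partial f_i(x_0)$, $v_j\in\partial g_j(x_0)$ $(j\in J_0)$ and $w_s\in\partial h_s(x_0)$, some $\eta\in T_S(x_0)$ satisfies
$$\langle u,\eta\rangle\lneqq0,\qquad\langle v,\eta\rangle\leqq0,\qquad\langle w,\eta\rangle=0.$$

**DEFINITION 4.2.** Problem (VOP) has *rational data* at $x_0$ if the sets $\partial f_i(x_0)$ $(i\in I)$ and $\partial g_j(x_0)$ $(j\in J_0)$ are rational polytopes, and the functions $h_s$ are of class $C^1$ with rational gradients at $x_0$.

For example, this holds at rational points when each $h_s$ is a polynomial with rational coefficients and each $f_i$ and $g_j$ is a maximum of finitely many such polynomials.

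**THEOREM 4.1.** *Let $n\ge3$ and $d\ge2$. Consider the following statements:*

*(a) Problem (VOP) is KT-pseudoinvex-infine at $x_0$.*

*(b) Problem (VOP) is GKT-pseudoinvex-infine at $x_0$.*

*(c) If $x_0$ is a Kuhn-Tucker point, then it is efficient.*

*Then*

1. *If $d$ has a prime factor $q\ge n$, there is a dense set of rational pencils $A\in\mathcal P(n,d)$, with $K(A)$ not polyhedral, such that (a), (b) and (c) are equivalent whenever $T_S(x_0)=K(A)$ and (VOP) has rational data at $x_0$.*
2. *If $n>d$, then for every rational $A\in\mathcal U(n,d)$ there is a problem with $S=K(A)$, two quadratic objectives with rational coefficients and no constraints (1.1), such that at $x_0=0$ statement (c) holds while (a) and (b) fail.*

PROOF. (1) By [13, Theorem 4.1′(1)], the three statements are equivalent if $h$ is of class $C^1$ and, for each $i\in I$, the set
$$\operatorname{cone}\Big\{\bigcup_{i'\ne i}\partial f_{i'}(x_0),\ \bigcup_{j\in J_0}\partial g_j(x_0)\Big\}+\operatorname{sp}\bigcup_{s\in L}\partial h_s(x_0)+N_S(x_0)$$
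is closed. Take the pencils of Theorem 3.1(1). This set is then the sum of a rational polyhedral cone and $K(A)^-$, and it is closed by Lemma 3.3(2).

(2) Take $u_1,u_2$ and $\bar x$ from Lemma 3.4, and put $f_i(x)=\langle u_i,x\rangle-\|x\|^2$ for $i=1,2$. Since $S$ is a closed convex cone, $T_S(0)=K(A)$. By Lemma 3.4(2) the origin is not a Kuhn-Tucker point, so (c) holds. The origin is not efficient, since $f(\bar x)<f(0)$. By Lemma 3.4(1) no vector $\eta$ as in Definition 4.1 exists. ∎

**REMARK 4.1.** Let $S=K(A)$, where $A\in\mathcal P(n,d)$ is $\mathbb Q$-nondegenerate. By Lemma 3.3(1) every nonzero rational point of $S$ is interior, so its normal cone is $\{0\}$. Hence (a), (b) and (c) are equivalent at every rational feasible point where the data are rational. We make no claim at irrational boundary points.

Our last result concerns the scalar programs obtained from linear vector problems by taking rational weighted sums. Here the solutions and the optimal value may be irrational.

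**THEOREM 4.2.** *For a rational pencil $A\in\mathcal P(n,d)$ and rational $u_0,v_j,c_j$, consider the program*
$$\text{Minimise }\langle u_0,x\rangle\text{ subject to }\langle v,x\rangle\leqq c,\quad x\in K(A),\tag{4.1}$$
*and assume that its infimum $\kappa$ is finite.*

1. *If $A$ is $\mathbb Q$-nondegenerate, then the infimum is attained and there is $\mu\geqq0$ with*
$$0\in u_0+\sum_j\mu_jv_j+K(A)^-,\qquad\kappa=-\langle\mu,c\rangle.\tag{4.2}$$
2. *If $n>d\ge2$ and $A\in\mathcal U(n,d)$, then (4.2) has no solution for some such program with a single linear constraint.*

PROOF. (1) Write $K=K(A)$ and introduce the rational polyhedral cone
$$P=\{(-x,\ \langle u_0,x\rangle,\ \langle v,x\rangle+z):x\in\mathbb R^n,\ z\geqq0\}.$$
We have $(0,\tau,c)\in[K\times\{0\}]+P$ exactly when $\tau$ is the value of a feasible point of (4.1). This sum is closed by Lemma 3.3(2), so $\kappa$ is attained.

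By the same lemma the cone
$$Q=[K^-\times\{0\}]+\operatorname{cone}\{(v_j,-c_j)\ (j\in J),\ (0,-1)\}$$
is closed. Its polar consists of the pairs $(x,\tau)$ with $x\in K$, $\tau\ge0$ and $\langle v,x\rangle\leqq\tau c$. Each such pair satisfies $\langle u_0,x\rangle\ge\kappa\tau$. For $\tau>0$ this holds because $x/\tau$ is feasible. For $\tau=0$ it holds because $x$ is a recession direction of the feasible set and $\kappa$ is finite.

Therefore $(-u_0,\kappa)\in Q^{--}=Q$. This gives $\mu\geqq0$ satisfying the inclusion in (4.2) and $\kappa\le-\langle\mu,c\rangle$. The inclusion also implies $\langle u_0,x\rangle\ge-\langle\mu,c\rangle$ for every feasible $x$, so equality holds.

(2) With the vectors of Lemma 3.4, minimise $\langle u_2,x\rangle$ subject to $\langle u_1,x\rangle\le0$ and $x\in K(A)$. The infimum is $0$ by Lemma 3.4(1), and (4.2) has no solution by Lemma 3.4(2). ∎
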